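# When are Kalman-Filter Sensor Schedules Interval Exchanges?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar Kalman filter that uses one of several sensors at each time. For two sensors, optimal schedules are known to be given by *mechanical words*. We prove that for any number of sensors with separated precisions, their place is taken by codings of *symmetric interval exchanges*. If each sensor must be used at a prescribed rate, the exchange with those rates as its lengths minimises the mean variance. Both constants in our separation condition are best possible. If the sensors are priced instead, threshold policies are optimal and the *Whittle index* has an explicit vector analogue. With at most three sensors, every optimal schedule has long-run rates. With four, there are prices for which this fails from almost every initial variance.

## 1 Introduction

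We consider the problem of tracking a time series with sensors of several qualities, each of which is rationed or costly. Examples include choosing the resolution of a camera or the number of bits in a measurement. Specifically, we ask in what order the sensors should be used when the series is a Gaussian random walk.

For two sensors, this is the single-arm problem of a *restless bandit* [16]. Dance and Silander [3] showed that its threshold policies generate mechanical words, and later proved that such policies are optimal [4]. Mechanical words spread each letter as evenly as possible, which also makes them optimal for admission to a queue [7]. With three or more letters, it is usually impossible to spread every letter evenly at once [1]. So it is not clear what should replace these words. We shall see that even spreading can be wrong when it is possible.

Little seems to be known about this question. For general linear systems, periodic schedules approach the optimal average cost [17], but that result does not identify them. Niño-Mora [10] gives sufficient conditions for bandits with several actions to have an index, but does not describe their action sequences.

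The closest work concerns continued fractions. Ramharter [13] asked how to order given digits so as to maximise a semi-regular continuant, and De Luca, Edson and Zamboni [5] related his optimality condition to symmetric interval exchanges. That condition rests on the invariance of continuants under reversal, a symmetry that sums of filtering variances lack. In dynamics, Pires [12] showed that injective piecewise contractions are coded by interval exchanges, and Brown [2] relates interval exchanges to ergodic optimisation for expanding circle maps. To our knowledge, interval exchanges have not previously been shown to solve a sensor-scheduling problem.

Theorem 1 shows that they do, and Theorems 2 and 3 give the consequences for priced sensors. We set up the problem (Section 2), state and explain the results (Section 3), prove them (Section 4) and list open questions (Section 5). Three supporting arguments appear in the supplementary material.

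## 2 Problem and Index

The state is a random walk with standard-normal increments. There are sensors $0,1,\dots,d$, where $d\ge1$, with precisions $0\le c_0<c_1<\dots<c_d$. Precision zero means that nothing is observed. A *schedule* is a sequence $u_1,u_2,\dots$ of sensors. Starting from $x_0\in\mathbb R_+:=[0,\infty)$, the posterior variance satisfies
$$x_t=\phi_{u_t}(x_{t-1}),\qquad\text{where}\quad \phi_k(x):=\frac{x+1}{c_kx+c_k+1}.\tag{1}$$
A possibly random schedule has *rates* $f=(f_0,\dots,f_d)$ if $\frac1n\sum_{t=1}^n\mathbb P(u_t=k)\to f_k$ for each $k$. A *limit law* of a schedule is a weak limit point, as $n\to\infty$, of the law of $(u_{s+1},u_{s+2},\dots)$ with $s$ uniform on $\{1,\dots,n\}$.

**Problem KF-Rates.** Given a probability vector $f$ with $f_0<1$, minimise $\liminf_n\frac1n\sum_{t=1}^n\mathbb E\,x_t$ over random schedules with rates $f$.

**Problem KF-Prices.** Given prices $h\in\mathbb R^{d+1}$ and a discount factor $\beta\in(0,1)$, minimise $\sum_{t\ge1}\beta^{t-1}(h_{u_t}+x_t)$ over all schedules.

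**Thresholds and Index.** Let $\mathcal Z$ be the set of vectors $z$ with $0\le z_1\le\dots\le z_d\le\infty$, and put $z_0:=0$ and $z_{d+1}:=\infty$. The *$z$-threshold policy* uses the sensor $k=k_z(x)$ for which $z_k\le x<z_{k+1}$. It moves the variance by the map $T(x):=\phi_{k_z(x)}(x)$. To allow for ties, we say a schedule *obeys* $z$ if $z_{u_t}\le x_{t-1}\le z_{u_t+1}$ for all $t$.

For $z_d<\infty$ and $k=1,\dots,d$, we define the *index*
$$\lambda_k(z):=\sum_{t=0}^\infty\beta^t\,|T^t(J_k)|,\qquad\text{where}\quad J_k:=[\phi_k(z_k),\phi_{k-1}(z_k)]\tag{2}$$
and $|\cdot|$ is Lebesgue measure. For $d=1$, Theorem 2 identifies $\beta\lambda_1$ with the Whittle index of [3] for unit weight and zero base cost.

## 3 Main Result, Key Concepts and Intuition

We assume that the sensors are clearly different.

**A1.** *For $k=1,\dots,d$ we have $c_k-c_{k-1}\ge1$ and $\dfrac{c_k+1}{c_{k-1}+1}\ge\sqrt2$.*

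For instance, A1 holds for the precisions $0,c,2c,4c,\dots$ whenever $c\ge1$.

Given a probability vector $f$, cut $[0,1)$ into consecutive left-closed, right-open intervals $I_0,\dots,I_d$ of lengths $f_0,\dots,f_d$. Write $\iota(\theta):=k$ for $\theta\in I_k$. The *symmetric interval exchange* $E=E_f$ lays these intervals down in the opposite order:
$$E\theta:=\theta+\sum_{j>k}f_j-\sum_{j<k}f_j\qquad\text{for }\theta\in I_k.$$
The *exchange word* of $\theta$ is the schedule $u_t:=\iota(E^{t-1}\theta)$. Let $P_f$ be its law when $\theta$ is uniform. As $E$ preserves Lebesgue measure, $P_f$ is stationary and has rates $f$.

**Theorem 1.** *Suppose A1 holds. Then $P_f$ is optimal for Problem KF-Rates, and no other stationary law is optimal. If either of the constants $1$ and $\sqrt2$ in A1 is decreased, then $P_f$ can fail to be optimal, even for three sensors.*

Thus the best order depends on the rates but not on the precisions. This gives an exact solution to a problem with many arms.

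**Corollary 1.** *Suppose A1 holds and $N$ independent copies of the random walk share $N$ sensors, of which $n_k$ have precision $c_k$, with $n_0<N$. At each time, each walk receives one sensor. Then the long-run average variance is minimised by always giving the more precise sensors to the walks with the larger variances.*

**Theorem 2.** *Suppose A1 holds and consider Problem KF-Prices.*

1. *For every $h$ there is a $z\in\mathcal Z$ such that, from every $x_0$, the $z$-threshold policy is optimal and every optimal schedule obeys $z$.*
2. *If $z_d<\infty$ and $h_k-h_{k-1}=\lambda_k(z)$ for all $k$, then a schedule is optimal if and only if it obeys $z$. If also $0<z_1<\dots<z_d$, then no other price differences make the $z$-threshold policy optimal from every $x_0$.*
3. *Every limit law of an optimal schedule is $P_f$ for some $f$. Conversely, every exchange word with $f_0<1$ is optimal for some $h$ and $x_0$.*

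**Theorem 3.** *Suppose A1 holds and consider Problem KF-Prices.*

1. *For almost every $h$, every optimal schedule is eventually periodic.*
2. *If there are at most three sensors, then for every $h$, every optimal schedule has rates.*
3. *If there are at least four sensors and $0<\varepsilon<1/2$, then there are prices $h$ and a compact null set $\mathcal K$ with the following property. From every $x_0\notin\mathcal K$ the optimal schedule is unique, and the fraction of the first $n$ steps that use sensor $1$ has lower limit at most $\varepsilon$ and upper limit at least $1-\varepsilon$.*

**Words.** A word $w$ is a string of sensors, of length $|w|$. We write $w^n$ and $w^\omega$ for its $n$-fold and infinite repetitions, and $\phi_w$ for the map that applies (1) along $w$. A word is *primitive* if it is not a repetition of a shorter word.

**Perfectly Clustering Words.** Sort the cyclic shifts of a primitive word $w$ lexicographically and read off their last letters. The result is the *Burrows–Wheeler transform* of $w$. If it is non-increasing, $w$ is *perfectly clustering*. This happens exactly when $w^\omega$ is an exchange word [6, Theorem 1 and its proof]. So the periods in Theorem 3 are perfectly clustering, and every such word other than $0$ is optimal for some prices. On two letters these are the cyclic shifts of the Christoffel words [9], in agreement with [3].

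On three letters they can be far from even. The rates $(4,2,3)/9$ give $(011020202)^\omega$, which uses sensor 1 twice running and then leaves it for seven steps. For equal rates, it is better to mix $1^\omega$ with $(02)^\omega$ than to use the three sensors in turn.

**Intuition.** An extra unit of variance is carried into the future until observations remove it. Call its discounted lifetime $S$. By the second condition of A1, moving to the next better sensor at least halves the amount that survives the current step. The better sensor may postpone later observations and so lengthen $S$, but we show that this never outweighs the saving. So better sensors are worth more at larger variances, and thresholds are optimal.

By the first condition of A1, a better sensor leaves a smaller variance whatever the variances were before. So one step of a threshold policy keeps the order of variances that use the same sensor, and reverses the order of the groups. In terms of ranks, this is the map $E$.

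## 4 Proof of Main Result

We assume A1 throughout this section. Since $1/\phi_k(x)=c_k+1/(x+1)$ lies in $(c_k,c_k+1]$, we have
$$\phi_k(x)<\phi_j(y)\qquad\text{for all }j<k\text{ and }x,y\in\mathbb R_+.\tag{3}$$
In particular, (1) can be *run backwards*: $x_t$ determines $u_t$ and $x_{t-1}$. Also,
$$\phi_k'(x)=\frac{\phi_k(x)^2}{(x+1)^2}=\frac1{(1+c_k(x+1))^2}.\tag{4}$$
So each $\phi_k$ is increasing and concave with slope at most $1$. For $k\ge1$ we have $\phi_k\le1$ and $\phi_k'\le1/4$.

### 4.1 The Marginal Cost of Variance

Put $R_kS(x):=\phi_k'(x)S(\phi_k(x))$. Let $\mathcal S$ be the set of non-increasing functions $S:\mathbb R_+\to[1,\infty)$ with $S\le1+R_0S$.

**Proposition 1.** *Suppose $S\in\mathcal S$ and $k\ge1$. Then $R_kS(x)\le R_{k-1}S(x)$, with strict inequality for $x>0$.*

*Proof.* Put $y:=\phi_{k-1}(x)$, $y':=\phi_k(x)$ and $p:=1/(x+1)$. By (4), we must compare $S(y')$ with $(y/y')^2S(y)$. Now
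$$\frac y{y'}=\frac{c_k+p}{c_{k-1}+p}\ge\sqrt2,$$
strictly for $x>0$. So in the first two cases below it suffices to show that $S(y')\le2S(y)$.

*Case $k\ge2$.* Here $\phi_0(y')>y$ by (3). Thus $S(y')\le1+S(\phi_0(y'))\le1+S(y)\le2S(y)$.

*Case $k=1$ and $c_0\ge\sqrt2-1$.* Here $\phi_0'\le1/2$, so $S(0)\le1+S(0)/2$. Thus $S(y')\le S(0)\le2\le2S(y)$.

*Case $k=1$ and $c_0<\sqrt2-1$.* Here $y>1/\sqrt2$, so $A:=(1+y)^2$ satisfies $A\ge y+2$ and $A\ge\frac32(y+1)$. Let
$$M:=\sup_{0\le v\le y+1}\frac{S(v)}{A-v},$$
which is finite. Suppose that $M>S(y)$, so that $M>1$.

For $v\ge y$ the ratio is at most $S(y)$. For $v<y$, put $\alpha:=1/(1+c_0(v+1))$. Then $\phi_0'(v)=\alpha^2$ and $\phi_0(v)=\alpha(v+1)\le y+1$. The expression $\alpha^2(A-\alpha(v+1))$ is non-decreasing in $\alpha\in[0,1]$, because $2A\ge3(v+1)$. Hence
$$S(v)\le1+M\alpha^2(A-\alpha(v+1))\le1+M(A-v-1),$$
and the ratio is at most $M-(M-1)/A$. These two bounds contradict the definition of $M$.

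Therefore $M\le S(y)$, which gives $S(y')<A\,S(y)$. Finally, $y/y'=1+(c_1-c_0)y\ge1+y$, so $A\le(y/y')^2$. ∎

In the next two propositions we take $z\in\mathcal Z$ and $\beta\in(0,1]$, and require $z_1<\infty$ if $\beta=1$. Using right derivatives, define
$$S_z(x):=\sum_{t=0}^\infty\beta^t(T^t)'(x),\qquad W_z(x):=\int_0^xS_z(v)\,dv.$$
The series converges uniformly. This is clear if $\beta<1$ or $c_0>0$. Otherwise, sensor $0$ is used at most $z_1+1$ times running, and every other step has slope at most $1/4$.

**Proposition 2.** *The function $S_z$ lies in $\mathcal S$.*

*Proof.* The partial sums increase with $n$ and satisfy
$$S^{(0)}=1,\qquad S^{(n+1)}(x)=1+\beta R_{k_z(x)}S^{(n)}(x).$$
Clearly $S^{(0)}\in\mathcal S$. Suppose $S^{(n)}\in\mathcal S$. Then $R_kS^{(n)}(x)$ is non-increasing in $x$ by (4), and in $k$ by Proposition 1. As $k_z$ is non-decreasing, $S^{(n+1)}$ is non-increasing. Also $S^{(n+1)}\le1+R_0S^{(n)}\le1+R_0S^{(n+1)}$. So every partial sum lies in $\mathcal S$, and so does the limit. ∎

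### 4.2 Thresholds

Given prices $h$, put
$$Q_k(x):=h_k+W_z(\phi_k(x)),\qquad V(x):=\min_kQ_k(x).$$
The function $V$ is Lipschitz, and it is bounded since $\phi_d\le1$. As $Q_k'=R_kS_z$ almost everywhere, Propositions 1 and 2 give the usual condition for monotone policies [15]:
$$Q_j-Q_k\ \text{ is strictly increasing whenever }j<k.\tag{5}$$
We say $z$ *matches* $h$ if $Q_{k_z(x)}(x)=V(x)$ for all $x$.

**Proposition 3.** *Suppose $z$ matches $h$. Then every schedule satisfies*
$$h_{u_t}+x_t=\beta V(0)+V(x_{t-1})-\beta V(x_t)+\delta_t,\qquad\delta_t:=Q_{u_t}(x_{t-1})-V(x_{t-1})\ge0,\tag{6}$$
*and a schedule with all $\delta_t=0$ obeys $z$.*

*Furthermore, if $z_d<\infty$, then $z$ matches any $h$ with $h_k-h_{k-1}=\lambda_k(z)$ for all $k$. For such prices, every schedule that obeys $z$ has all $\delta_t=0$.*

*Proof.* For almost every $x$ we have $1+\beta V'(x)=1+\beta R_{k_z(x)}S_z(x)=S_z(x)$. Integrating gives $W_z(x)=x+\beta V(x)-\beta V(0)$. Substituting this in $Q_{u_t}(x_{t-1})=h_{u_t}+W_z(x_t)$ gives (6).

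Say $x<z_k$. Take $x'\in(x,z_k)$ and $j:=k_z(x')<k$. Then $Q_j(x')\le Q_k(x')$, so $Q_j(x)<Q_k(x)$ by (5). A symmetric argument applies if $x>z_{k+1}$. Thus $Q_k(x)=V(x)$ implies $z_k\le x\le z_{k+1}$.

*Furthermore part.* The map $T$ is injective by (3), so $|T^t(J_k)|=\int_{J_k}(T^t)'$. Hence
$$\lambda_k(z)=W_z(\phi_{k-1}(z_k))-W_z(\phi_k(z_k)).\tag{7}$$
For the given prices, (5) now shows that $Q_{k-1}(x)-Q_k(x)$ has the sign of $x-z_k$. So $Q_k(x)=V(x)$ whenever $z_k\le x\le z_{k+1}$. ∎

**Proposition 4.** *Suppose $\beta<1$. Then every $h$ is matched by some $z\in\mathcal Z$.*

*Proof.* Fix $z$. As $T$ is injective, only countably many $x$ have an orbit that meets a threshold. For any other $x$, each term of $S_z(x)$ is unchanged by a small enough change in $z$. So $W_z(x)$ is continuous in $z$ for every $x$, by dominated convergence.

For $k=1,\dots,d$, put
$$G_k:=\min_{j<k}Q_j-\min_{j\ge k}Q_j,\qquad\hat z_k:=\inf\{x\ge0:G_k(x)\ge0\}\in[0,\infty].$$
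As $G_{k+1}\le G_k$, we have $\hat z\in\mathcal Z$. Each $G_k(x)$ is continuous in $z$, and strictly increasing in $x$ by (5). So $z\mapsto\hat z$ is continuous. As $\mathcal Z$ is homeomorphic to a simplex, Brouwer's theorem gives a fixed point $z$.

At this point, $k=k_z(x)$ satisfies $G_k(x)\ge0$ if $k\ge1$, and $G_{k+1}(x)<0$ if $k<d$. Therefore $Q_k(x)=V(x)$. ∎

### 4.3 Interval Exchanges

Fix $f$ and put $\theta_i:=f_i+\dots+f_d$. Thus $E(I_i)$ ends at $\theta_i$, where $E(I_{i-1})$ begins. For $q:[0,1)\to\mathbb R_+$, define $\Phi q$ by
$$\Phi q(E\theta):=\phi_{\iota(\theta)}(q(\theta)).$$
If $q$ is non-decreasing, then $\Phi q$ is non-decreasing on each $E(I_k)$, and hence on $[0,1)$ by (3).

**Proposition 5.** *Suppose $f_0<1$. Then there is a bounded, non-decreasing, right-continuous function $X=\Phi X$ such that $\Phi^nq\to X$ uniformly for every bounded $q$. Every jump of $X$ is at a point $E^t\theta_i$ with $t\ge0$ and $0<\theta_i<1$. The closure $\mathcal K$ of the range of $X$ is a null set.*

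*Proof.* We have $\Phi^nq(E^n\theta)=\phi_w(q(\theta))$, where $w$ consists of the first $n$ letters of the word of $\theta$. As $E$ adds $1-f_0$ on $I_0$, no run of zeros is longer than $1/(1-f_0)$. So there are constants $C$ and $\rho<1$, depending only on $f$, with $\phi_w(0)\le C$ and $\phi_w'\le C\rho^n$. Thus $\Phi^n0$ converges uniformly, with error $O(\rho^n)$, to a fixed point $X$ which attracts every bounded $q$.

By induction, $\Phi^n0$ is a non-decreasing, right-continuous step function whose jumps are among the points $E^t\theta_i$ with $t<n$. This gives the stated properties of $X$. It also shows that $\mathcal K$ is covered by $dn+1$ intervals of length $O(\rho^n)$. ∎

We define finite *thresholds of $f$* by
$$z_k:=\sup\{X(\theta):\iota(\theta)<k\},\qquad\text{where }\sup\emptyset:=0.\tag{8}$$
From $x_0=X(\theta)$, the word of $\theta$ gives $x_t=X(E^t\theta)$. As $X$ is non-decreasing, this schedule obeys (8). The next proposition is a converse.

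**Proposition 6.** *Suppose $(u_t,x_t)_{t\in\mathbb Z}$ is a stationary process that satisfies (1) and obeys some $z\in\mathcal Z$. Then $(u_t)$ has law $P_f$, where $f_k:=\mathbb P(u_1=k)$.*

*Proof.* Let $q$ be the quantile function of $x_0$ and let $\theta$ be uniform. As $z_{u_1}\le x_0\le z_{u_1+1}$, the pair $(x_0,u_1)$ is comonotone, so it has the law of $(q(\theta),\iota(\theta))$. Hence $x_1$ has the law of $\Phi q(E\theta)$.

Now $E\theta$ is uniform and $\Phi q$ is non-decreasing, so $\Phi q$ is a quantile function of $x_1$. By stationarity, $\Phi q=q$ almost everywhere. Thus the process $u'_t:=\iota(E^{t-1}\theta)$, $x'_t:=q(E^t\theta)$ also satisfies (1) almost surely.

Running (1) backwards, $(u_t)_{t\le0}$ and $(u'_t)_{t\le0}$ are the same measurable function of $x_0$ and $x_0'$ respectively. So they have the same law, and the result follows by stationarity. ∎

### 4.4 Optimality

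*Proof of Theorem 1.* Take $\beta=1$, the thresholds (8), and prices with $h_k-h_{k-1}=\lambda_k(z)$. Average (6) over $t$ and take expectations. As $V$ is bounded, every schedule with rates $f$ has cost at least
$$v:=V(0)-\sum_kh_kf_k.$$
The word of $\theta$ has all $\delta_t=0$ when started from $X(\theta)$, so $v=\int_0^1X$. From any fixed $x_0$, the law $P_f$ gives $\mathbb E\,x_t=\int_0^1\Phi^tx_0\to v$ by Proposition 5. So $P_f$ is optimal.

Now take any optimal stationary schedule and extend it to $t\in\mathbb Z$. Let $\bar x_t$ be the increasing limit of $\phi_{u_{t-n}\cdots u_t}(0)$ as $n\to\infty$. By monotone convergence, the cost is at least $\mathbb E\,\bar x_0$, so $\mathbb E\,\bar x_0\le v$. Taking expectations in (6) for the stationary process $(u_t,\bar x_t)$ gives $\mathbb E\,\delta_t=\mathbb E\,\bar x_0-v\le0$. So this process obeys $z$, and its schedule has law $P_f$ by Proposition 6.

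The claim about the constants is proved in Section 7. ∎

*Proof of Corollary 1.* Under any policy, the schedule of a uniformly chosen walk has rates $f_k=n_k/N$. So the average variance per walk is at least $\int_0^1X$. Write the sorted variances at time $t$ as a step function $q_t$ with steps of width $1/N$. The stated policy gives $q_{t+1}=\Phi q_t$, so $q_t\to X$ uniformly. ∎

*Proof of Theorem 2.* If $z$ matches $h$, then by (6) the cost of a schedule is $\sum_t\beta^{t-1}\delta_t$ plus a term independent of the schedule. The $z$-threshold policy has all $\delta_t=0$, so this condition characterises optimality. Claim 1 and the first part of Claim 2 now follow from Propositions 3 and 4.

For the rest of Claim 2, say the $z$-threshold policy is optimal for $h$, and let $z^*$ match $h$. This policy obeys $z^*$ from every $x_0$, which forces $z^*=z$. By continuity, $Q_{k-1}(z_k)=Q_k(z_k)$. So (7) gives $h_k-h_{k-1}=\lambda_k(z)$.

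For Claim 3, let an optimal schedule obey $z$. If $z_1=\infty$, it is $0^\omega$ and the claim is trivial. Otherwise $x_t\le z_1+1$ for all $t\ge1$. By compactness, each limit law is then the law of $(u_t)$ in a stationary process $(u_t,x_t)$ that satisfies (1) and obeys $z$, these being closed conditions. So Proposition 6 applies. The converse is Claim 2 for the thresholds (8). ∎

### 4.5 Existence of Rates

Claim 1 of Theorem 3 is proved in Section 8.

*Proof of Theorem 3, Claim 2.* Let an optimal schedule obey $z$. As above, we may assume $z_1<\infty$, so the variances are bounded.

*First case: some limit law gives positive probability to a word $w^\omega$.* Then the schedule contains $w^n$ for every $n$. As the variances are bounded, $\phi_w$ is not a translation, so it is a contraction with a fixed point $y_w$. The variances from which $w$ obeys $z$ form a closed interval $L$. Long repetitions of $w$ give points of $L$ that approach $y_w$, so $y_w\in L$.

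Say some occurrence of $w$ starts from a variance $x\ne y_w$. Then the points $\phi_{w^n}(x)$, for $n\ge1$, lie strictly between the points $x$ and $y_w$ of $L$. From these points no threshold is met during $w$, so the schedule repeats $w$ forever. Otherwise, every occurrence starts from $y_w$. Running (1) backwards from ever later occurrences then shows that the schedule is periodic. Either way, it has rates.

*Second case: no limit law gives positive probability to a periodic word.* For $d\le2$, the map $E_f$ is the first-return map to $[0,1)$ of the rotation by $f_1+f_2$ on $\mathbb R/(1+f_1)\mathbb Z$, where $f_2:=0$ if $d=1$. This classical fact can be checked on each $I_k$. So $P_f$ is either carried by periodic words or ergodic, according to whether the rotation is rational or irrational.

Suppose there were two different limit laws. An equal mixture of the corresponding stationary processes obeys $z$, so its schedule has a law $P_f$ by Proposition 6. This law gives no mass to periodic words, so it is ergodic. But a mixture of two different stationary laws is never ergodic. Thus the limit law is unique and the schedule has rates. ∎

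For four sensors we adapt Keane's idea [8] of building a non-ergodic exchange from blocks of rapidly growing length. We must also control the three particular orbits that attract almost every initial variance. For integers $\ell,m,n\ge1$, consider the substitution
$$\sigma:\quad0\to03,\quad1\to(03)^\ell1^{n+1}3,\quad2\to(03)^\ell(1^n2)^{m+1}1^n3,\quad3\to(03)^\ell(1^n2)^m1^n3.$$
Let $M_\sigma$ be the matrix whose $(i,k)$ entry counts the letter $i$ in $\sigma(k)$. Here we allow exchanges whose lengths do not sum to one. The next proposition describes a loop of Rauzy induction [14], and we check it directly in Section 6.

**Proposition 7.** *Suppose $g\in(0,\infty)^4$ and $f=M_\sigma g$. If $\theta$ lies in interval $k$ of $E_g$, then its word under $E_f$ begins with $\sigma(k)$, and $E_f^{|\sigma(k)|}\theta=E_g\theta$.*

Call a word *light* if its fraction of 1s is below $\varepsilon$, and *heavy* if that fraction is above $1-\varepsilon$. We refer to these as the two *kinds* of word.

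**Proposition 8.** *There is a positive probability vector $f\in\mathbb R^4$ such that, for $i=1,2,3$, the word of $\theta_i$ has infinitely many prefixes of each kind. Furthermore, each point $E^t\theta_i$ with $t\ge0$ is interior to its interval $I_k$.*

*Proof.* We shall choose substitutions $\sigma_1,\sigma_2,\dots$ of the above form. Put $\tau_j:=\sigma_1\circ\dots\circ\sigma_j$, with $\tau_0$ the identity. For any such $\sigma$, define the endings
$$e_1:=3,\qquad e_2:=1^n3,\qquad e_3:=(1^n2)^m1^n3.$$
For $k\in\{i-1,i\}$, the word $\sigma(k)$ ends in $ke_i$. Let $\pi_{i,0}$ be empty and put $\pi_{i,j+1}:=\pi_{i,j}\,\tau_j(e_i)$, using the endings of $\sigma_{j+1}$. By induction,
$$\tau_j(k)\ \text{ ends in }\ k\,\pi_{i,j}\qquad\text{for }k\in\{i-1,i\}.\tag{9}$$

*Choice of substitutions.* Write $w_k:=\tau_j(k)$ and $w_k':=\tau_{j+1}(k)$. Suppose $w_1$ and $w_0w_3$ are of opposite kinds, as they are for $j=0$. We choose the parameters of $\sigma_{j+1}$ in the following order.

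- Take $n$ so large that $w_1^nw_2$ and $\pi_{2,j+1}=\pi_{2,j}w_1^nw_3$ are of the kind of $w_1$.
- Take $\ell$ so large that $w_1'=(w_0w_3)^\ell w_1^{n+1}w_3$ is of the kind of $w_0w_3$.
- Take $m$ so large that $w_0'w_3'$, $\pi_{3,j+1}$ and $\pi_{1,j+2}=\pi_{1,j}w_3w_3'$ are of the kind of $w_1$.

The last step is possible because each of its three words is $(w_1^nw_2)^m$ with a fixed prefix and suffix. Now $w_1'$ and $w_0'w_3'$ are again of opposite kinds, with the kinds swapped. So for each $i$, the words $\pi_{i,j}$ alternate in kind for $j\ge2$.

*Choice of lengths.* Scale $M_{\sigma_1}\cdots M_{\sigma_j}(1,1,1,1)^T$ to have sum one and let $j\to\infty$. A diagonal argument gives non-negative vectors $f^{(j)}$ with $f^{(j-1)}=M_{\sigma_j}f^{(j)}$, where $f:=f^{(0)}$ has sum one. Every $\sigma(k)$ contains $3$, and $\sigma(3)$ contains every letter. So the product of any two of these matrices is positive, and every $f^{(j)}$ is positive.

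*The word of $\theta_i$.* By Proposition 7, interval $k$ of $E_{f^{(j)}}$ reads $\tau_j(k)$ under $E=E_f$ and arrives at its image under $E_{f^{(j)}}$. The images for $k=i$ and $k=i-1$ are adjacent. Move both images back by $|\pi_{i,j}|$ steps of $E$. By (9), they are translated by the same amount and land in $E(I_i)$ and $E(I_{i-1})$ respectively.

So together they form a neighbourhood of $\theta_i$, and the word of every point in it begins with $\pi_{i,j}$. As $|\pi_{i,j}|\to\infty$, both claims follow. ∎

*Proof of Theorem 3, Claim 3.* Take $f$ from Proposition 8, with $f_k:=0$ for $k>3$. Take $X$ and $\mathcal K$ from Proposition 5, the thresholds (8), and prices with $h_k-h_{k-1}=\lambda_k(z)$. By Theorem 2, a schedule is optimal if and only if it obeys $z$.

If $X$ jumps at $\theta$, call $(X(\theta^-),X(\theta))$ the *gap at $\theta$*. A variance $x\notin\mathcal K$ lies in a gap, below $X(0)$, or above $\sup X$.

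Say $x$ is in the gap at $\theta$. Then $\theta=E^t\theta_i$ for some $t\ge0$ and $i\in\{1,2,3\}$, so $\theta$ is interior to some $I_k$. Thus $z_k<x<z_{k+1}$, sensor $k$ is forced, and $\phi_k(x)$ is in the gap at $E\theta$. By induction, the only optimal schedule from $x$ is a tail of the word of $\theta_i$.

If $x<X(0)$, then sensor $0$ is forced, and (3) shows that $\phi_0(x)$ is in the gap at $\theta_1=E0$. If $x>\sup X$, then sensor $d$ is forced. By (3), $\phi_d(x)$ is in the gap at $\theta_3$ when $d=3$, and is below $X(0)$ when $d>3$.

So from any $x_0\notin\mathcal K$, at most two forced steps lead to a gap. Proposition 8 completes the proof. ∎

## 5 Further Work

The constants in A1 cannot be improved, but A1 is not necessary for every set of sensors. For instance, thresholds are optimal for two sensors without any separation [4]. One might try to describe the optimal schedules for three closely spaced precisions, where Section 7 shows that other words appear. It would also be natural to treat autoregressive states and costs other than the variance. Finally, the prices in Claim 3 of Theorem 3 lie in a null set, and we do not know whether they can be rational when the other data are rational.

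## 6 Supplementary Material: The Substitution

*Proof of Proposition 7.* Put $r:=g_1+g_2+g_3$ and $s:=r+f_2$. Counting letters gives
$$f_0=g_0+\ell r,\qquad f_1=g_1+ns,\qquad f_2=g_2+m(g_2+g_3),\qquad f_3=f_0+r.$$
As $f_0<f_3$, every point of $I_0$ reads $03$, and these two steps add $f_3-f_0=r$. This proves the claim for $k=0$.

Any other point in the domain of $E_g$ has the form $g_0+\xi$ with $0\le\xi<r$. It reads $(03)^\ell$ and arrives at $f_0+\xi$. Now $E_f$ adds $s$ on $I_1$, adds $r-f_1$ on $I_2$ and subtracts $f_0+f_1+f_2$ on $I_3$. So any point $f_0+\xi$ with $0\le\xi<s$ behaves as follows.

| Range of $\xi$ | Word read | Point reached |
|---|---|---|
| $[0,\ g_1)$ | $1^{n+1}3$ | $\xi+g_2+g_3$ |
| $[g_1,\ g_1+f_2)$ | $1^n2$ | $f_0+\xi+g_2+g_3$ |
| $[g_1+f_2,\ s)$ | $1^n3$ | $\xi-g_1-f_2$ |

The first row proves the claim for $k=1$. Otherwise, we start with $\xi=g_1+\eta$, where $0\le\eta<g_2+g_3$. If $\eta<g_2$, the second row applies $m+1$ times, and the third row then leads to $\eta+g_3$. If $\eta\ge g_2$, the second row applies $m$ times, and the third row leads to $\eta-g_2$. These are the values of $E_g(g_0+g_1+\eta)$ for $k=2$ and $k=3$. ∎

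## 7 Sharpness of the Constants

**The constant $\sqrt2$.** Take precisions $(0,B,rB)$ with $1<r<\sqrt2$ and $B$ large, and take equal rates. Then $P_f$ mixes $1^\omega$ with the shifts of $(02)^\omega$. A sensor of large precision $c$ gives
$$\phi(x)=\frac1c-\frac1{(x+1)c^2}+O(c^{-3}).$$
Here $x=1+O(1/B)$ after sensor $0$, and $x=O(1/B)$ after the other sensors. So three times the mean variance is
$$1+\frac{1+2/r}{B}-\frac{\kappa}{B^2}+O(B^{-3}),$$
where $\kappa=1+1/r^2$ for $P_f$, and $\kappa=1/2+2/r^2$ for $(012)^\omega$. As $r^2<2$, the second schedule is strictly better for large $B$. These precisions satisfy A1 with $\sqrt2$ replaced by any constant below $r$.

**The constant $1$.** Take precisions $(0,b,B)$ with $\sqrt2-1\le b<1$ and $B$ large, and take rates proportional to $(2n,1,1)$. Then $P_f$ is carried by the shifts of $(0^n10^n2)^\omega$. Compare this with $(0^{n+1}10^{n-1}2)^\omega$.

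On either periodic orbit, the variance before each observation is $n+O(1)$. So the variances after sensors $1$ and $2$ are $1/b+O(1/n)$ and $1/B+O(1/n)$, and each differs by $O(1/n^2)$ between the two orbits. Over one period, the second orbit gains a term near $1/B+n+1$ and loses a term near $1/b+n$. Its total variance therefore changes by
$$1+\frac1B-\frac1b+O(1/n),$$
which is negative for large $B$ and $n$. These precisions satisfy A1 with the constant $1$ replaced by $b$. This completes the proof of Theorem 1. ∎

## 8 Typical Prices

We prove Claim 1 of Theorem 3. Periodicity for typical thresholds is in the spirit of [11], and the index transfers it to typical prices.

*Exceptional thresholds.* Let $K_M$ be the compact set of variances from which (1) can be run backwards forever within $[0,M]$. Then $K_M\subseteq\bigcup_k\phi_k(K_M)$. Let $\mu$ be the measure $dx/(x+1)$ and put $p:=1/(x+1)$. By (4), $\phi_k$ scales $\mu$ at $x$ by the factor $p/((c_k+p)(c_k+p+1))$. As $c_k\ge k$, these factors sum to at most
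$$\sum_{k=0}^d\frac{p}{(k+p)(k+p+1)}=1-\frac p{d+p+1}<1.$$
So $\mu(K_M)=0$, and $K:=\bigcup_{M\in\mathbb N}K_M$ is a null set. Note that $0\notin K$.

Say a schedule obeys $z$ and no threshold lies in $K$. If $z_1=\infty$, the schedule is constant. Otherwise its variances are bounded, so their limit points lie in $K$. Hence there is an $\eta>0$ such that all late variances are further than $\eta$ from every threshold. Choose late times $t<t'$ with $|x_t-x_{t'}|<\eta$. The maps $\phi_k$ do not increase distances, so the same sensors follow both times forever. Thus the schedule is eventually periodic.

*The index is Lipschitz.* Take finite $z,z'\in\mathcal Z$ and put $D:=S_z-S_{z'}$. This function is integrable, as it is $O(x^{-2})$ for large $x$. We have
$$D(x)=\beta R_{k_z(x)}D(x)+\beta\big(R_{k_z(x)}-R_{k_{z'}(x)}\big)S_{z'}(x).$$
As $T$ is injective, the first term has $L^1$ norm at most $\beta\|D\|_1$. The second is bounded by $1/(1-\beta)$ and vanishes outside a set of measure $\sum_k|z_k-z_k'|$. So $\|D\|_1\le(1-\beta)^{-2}\sum_k|z_k-z_k'|$. By (7), the map $z\mapsto\lambda(z)$ is Lipschitz, so it sends null sets to null sets.

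*Conclusion.* Let $z$ match $h$, and suppose some threshold lies in $K$. Keep only the sensors $k$ with $z_k<z_{k+1}$. This subset satisfies A1 and has the same map $T$. Its thresholds are the distinct positive, finite entries of $z$, so one of them lies in $K$.

At each of these thresholds, the two adjacent functions $Q_k$ agree. So by (7), the successive price differences within the subset equal its index. These differences therefore lie in a null set that depends only on the subset. As there are finitely many subsets, the set of such $h$ is null. ∎
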